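# Indirect Feedback under Stationary Disturbances with Two Known Moments: Chance Constraints at Every Step and Optimal Cost in the Ergodic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance-constrained control of linear systems under possibly unbounded and correlated disturbances that are strictly stationary. Only their mean and autocovariance are known. Starting from a Chebyshev-type tightening that is feasible with an arbitrarily small margin, we let indirect-feedback model predictive control (MPC) learn its tightening online. The scheme is recursively feasible and meets the chance constraints at every time step, with no mixing assumption. Probabilities include the randomization of the controller. Under ergodic disturbances, the tightening approaches the exact quantile of the unknown error distribution. For controllable systems with positive definite weights and the origin inside the tightened sets, a second controller has the same constraint guarantee and attains the optimal average cost for every ergodic law. The optimum is over all causal policies that know the law and meet the chance constraints for the interiors of the constraint sets. This second controller is not computationally practical.

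## I. Introduction

Chance constraints allow a controller to accept occasional violations in return for better performance. How much can be gained depends on what is known about the disturbances. In applications these are often correlated in time, and their distribution is rarely available beyond a few moments.

The indirect-feedback MPC of Hewing, Wabersich and Zeilinger [1] addresses this setting. It tightens the constraints on a nominal system by probabilistic reachable sets (PRS) of an autonomous error, which gives recursive feasibility and closed-loop chance constraint satisfaction. Two limitations remain. If only two moments are known, the Chebyshev tightening is kept for the entire run. Moreover, the cost bound requires i.i.d. zero-mean disturbances and only matches the cost $\operatorname{tr}(P\Sigma^w)$ of a linear controller. Later work treats nonlinear systems [2], online-optimized feedback [3] and risk measures [4], under independent disturbances. For quadratic costs, the upper bound in [3], [4] is again $\operatorname{tr}(P\Sigma^w)$.

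Unknown distributions are usually handled in one of two ways. *Offline* methods guard against an ambiguity set or use independent disturbance samples [5]–[7]. *Online* methods adapt to observed violations and control their time average [8], [9], as does online conformal prediction [10], [11]. Guarantees at a fixed time from dependent data typically rely on mixing rates [12]. For prediction without dynamics, asymptotic optimality under long-run constraints is known for stationary ergodic data [13].

This paper shows that stationarity suffices to keep the guarantee of [1] at every time step while learning from the single closed-loop trajectory. We use exact first and second moments, a moment-based design with an arbitrarily small margin, and a randomized controller. Under ergodicity, the Chebyshev conservatism then vanishes asymptotically, at the cost of one scalar recursion per constraint (Theorems 1–3). Under the further conditions of Assumption 4, a second controller attains the optimal average cost, with constraints understood for interiors (Theorem 4). To our knowledge, neither combination has been established before. Without stationarity, the Chebyshev radius cannot be improved in general (Proposition 1).

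Two ideas are used. First, the slack in Markov's inequality can be observed along the trajectory and spent on smaller tightenings. Second, randomizing the data window turns a bound on a time average into a bound at each time. We adapt the feedback on violations from [8]–[11], random stopping from online-to-batch conversion [14], the restart rule from reservoir sampling [15], and random dyadic windows from [16], [17].

## II. Preliminaries

### A. Notation

Closed-loop quantities are written $x(k)$ and predicted ones $x_i$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\|x\|_P^2=x^\top Px$. We write $\mathcal A\ominus\mathcal B=\{a\mid a+b\in\mathcal A\ \forall b\in\mathcal B\}$, and $\mathbf 1\{\cdot\}$ for an indicator.

### B. Considered System

We consider
$$x(k+1)=Ax(k)+Bu(k)+w(k)\tag{1}$$
with given $x(0)\in\mathbb R^{n_x}$. The state is measured, so $w(0),\dots,w(k-1)$ are known at time $k$. A *causal policy* chooses $u(k)$ as a Borel function of these and of an independent uniform random seed.

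With $y=(x,u)$, the chance constraints are
$$\Pr(y(k)\notin\mathcal Y_j)\le\varepsilon_j,\qquad k\ge0,\quad j=1,\dots,n_c,\tag{2}$$
where $\mathcal Y_j$ is closed and convex and $\varepsilon_j\in(0,1)$. As in [1], probabilities are conditioned on $x(0)$ only. Here they also include the seed. The stage cost is $l(y)=\|x\|_Q^2+\|u\|_R^2$ with $Q\succeq0$ and $R\succ0$.

**Assumption 1 (Disturbances).** The sequence $w$ is strictly stationary and square integrable, with known mean and autocovariance.

Let $\mathcal P$ be the set of all stationary laws with these moments. We extend $w$ to negative times for the analysis.

For a law in $\mathcal P$, the benchmark is
$$J^\star=\inf\ \liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,l(y(k))\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{k<T}\Pr(y(k)\notin\operatorname{int}\mathcal Y_j)\le\varepsilon_j\ \ \forall j.\tag{3}$$
The infimum is over all causal policies. They may depend on the law and need to meet the constraints only on average. Boundary points count as violations in (3). This makes no difference for state constraints if $w(k)$ has a density given its past.

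Fix $K$ such that $A_K=A+BK$ is Schur stable, and let $Fe=(e,Ke)$. Both controllers have the indirect-feedback form
$$u(k)=v(k)+Ke(k),\qquad e(k)=x(k)-z(k),\qquad z(k+1)=Az(k)+Bv(k),\tag{4}$$
with $z(0)=x(0)$. However $v$ is chosen,
$$e(k+1)=A_Ke(k)+w(k),\qquad e(0)=0 .$$
The stationary error is
$$e_\infty(k)=\sum_{i\ge0}A_K^iw(k-1-i)=e(k)+A_K^ke_\infty(0).$$
Both errors are bounded in $L^2$ by the known number $\sigma=(\mathbb E\|w(0)\|^2)^{1/2}\sum_{i\ge0}\|A_K^i\|$.

## III. Probabilistic Reachable Sets

### A. Definitions

**Definition 1.** A possibly random set $\mathcal R$ is a *$k$-step PRS of level $1-\varepsilon$* if $\Pr(e(k)\notin\mathcal R)\le\varepsilon$ for every law in $\mathcal P$.

We use sets $\mathcal E_j(r)=\{e\mid s_j(e)\le r\}$, where the score $s_j\ge0$ is 1-Lipschitz and $s_j(0)=0$. This covers ellipsoids, polytopes and half-spaces.

**Assumption 2 (Moment-based PRS).** There are $\alpha>0$, radii $\bar r_j>\alpha$ and nonnegative quadratic polynomials $q_j$ such that
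$$q_j(e)\ge1\ \text{ if }s_j(e)>\bar r_j-\alpha,\qquad m_j(k):=\mathbb E\,q_j(e(k))\le\varepsilon_j-\alpha\ \ \forall k .$$

The numbers $m_j(k)$ are known, and Markov's inequality gives
$$\Pr(e(k)\notin\mathcal E_j(\bar r_j))\le\varepsilon_j-\alpha .\tag{5}$$

*Remark 1.* Assumption 2 is the variance-based design of [1] with a small margin. For zero-mean disturbances, let $\{e\mid e^\top\Omega e\le1\}$ contain all Chebyshev ellipsoids $(n_x/\varepsilon_j)^{1/2}\operatorname{var}(e(k))^{1/2}\mathbb B$. Then $\mathbb E\,e(k)^\top\Omega e(k)\le\varepsilon_j$. Every enlargement of this set by a factor greater than one therefore satisfies the assumption, with $q_j$ a multiple of $e^\top\Omega e$.

### B. Online PRS Computation

The constraints are treated separately, so we drop the index $j$. Let $\delta_a=(\sigma\|A_K^a\|)^{1/2}$. Fix a prediction horizon $N\ge1$, a gain $\gamma>0$, and $a_0\ge N$ such that $\delta_a\le\alpha$ for all $a\ge a_0$.

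A *run* started at time $t$ has age $a$ at time $t+a$. It maintains an error
$$\hat e_0=0,\qquad \hat e_{a+1}=A_K\hat e_a+w(t+a),$$
a balance $b_a$ and a radius $\rho_a$. For $a<a_0$, set $b_a=0$. For $a\ge a_0$, set
$$b_a=b_{a-1}+\big[q(\hat e_a)-m(a)+\varepsilon\big]-\delta_a-\chi_a,\qquad \chi_a=\mathbf 1\{s(\hat e_a)>\rho_{a-N}-\delta_a\}.\tag{6}$$
For all $a\ge0$, set
$$\rho_a=\operatorname{clip}_{[0,\bar r]}\Big(\bar r-\gamma\,\frac{b_a-N}{\sqrt{a+1}}\Big).\tag{7}$$
The bracket in (6) is an income with mean exactly $\varepsilon$. Unlike a constant income, it pays for every miss that occurs at the largest radius $\bar r$.

At each time $k\ge0$, independently of everything else, the controller discards its current run and starts a new one with probability $1/(k+1)$. It then sets
$$r(k+N)=\rho_a,\qquad a=\text{age of the current run}.\tag{8}$$

**Theorem 1 (Validity at every time step).** *Under Assumptions 1 and 2, $\mathcal E(r(k))$ is a $k$-step PRS of level $1-\varepsilon$ for every $k\ge N$.*

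*Proof.* We first show by induction that $b_a\ge0$ for every disturbance sequence. Since $\varepsilon-m(a)-\delta_a\ge0$ for $a\ge a_0$, each increment in (6) is at least $q(\hat e_a)-\chi_a\ge-1$.

- If $b_{a-N}>N$, then $b_a\ge b_{a-N}-N>0$.
- Otherwise $\rho_{a-N}=\bar r$. Then $\chi_a=1$ implies $q(\hat e_a)\ge1$, so $b_a\ge b_{a-1}$.

By stationarity, $p_a=\mathbb E\chi_a$ does not depend on the starting time of the run, and $\mathbb E\,q(\hat e_a)=m(a)$. Taking expectations in $b_M\ge0$ gives
$$\sum_{a=a_0}^{M}(p_a+\delta_a)\le(M-a_0+1)\,\varepsilon\qquad\text{for all }M\ge a_0.\tag{9}$$

Now fix $k\ge0$. The current run at time $k$ started at $t\in\{0,\dots,k\}$ with probability
$$\frac1{t+1}\prod_{i=t+1}^k\frac i{i+1}=\frac1{k+1},$$
independently of $w$. Condition on $t$, put $a=k+N-t$, and continue this run to age $a$ regardless of later restarts. Consider the event $s(e(k+N))>r(k+N)=\rho_{a-N}$.

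If $a<a_0$, then $\rho_{a-N}=\bar r$, and the event has probability at most $\varepsilon$ by (5). If $a\ge a_0$, we use $e(k+N)=\hat e_a+A_K^ae(t)$. The event then implies $\chi_a=1$ or $\|A_K^ae(t)\|>\delta_a$. Since $\mathbb E\|A_K^ae(t)\|\le\delta_a^2$, its probability is at most $p_a+\delta_a$.

Averaging over $a=N,\dots,k+N$ and applying (9) proves the claim. ∎

### C. Asymptotic Exactness

The lower and upper $(1-\varepsilon)$-quantiles of the stationary score are
$$r^-=\inf\{r\ge0\mid\Pr(s(e_\infty(0))>r)\le\varepsilon\},\qquad r^+=\inf\{r\ge0\mid\Pr(s(e_\infty(0))>r)<\varepsilon\}.$$
They coincide unless the distribution function is flat at level $1-\varepsilon$. Since $e(k)$ converges in law to $e_\infty(0)$, no fixed radius below $r^-$ is valid for large $k$, even if the law is known.

**Theorem 2 (Exact tightening).** *Under Assumptions 1 and 2, for every ergodic law in $\mathcal P$, the distance of $r(k)$ from $[r^-,r^+]$ tends to zero in probability.*

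*Proof.* See Appendix. ∎

*Remark 2 (Deterministic variant).* Randomization can be avoided at an arbitrarily small loss. Take $0<\kappa\le\alpha/2$, replace $(\varepsilon,\alpha)$ by $((1-\kappa)\varepsilon,\alpha/2)$, and keep all $k+1$ runs. Use the $\lceil(1-\kappa)(k+1)\rceil$-th smallest of their radii.

If this radius is exceeded, so is a fraction of at least $1-\kappa$ of all radii. The expected fraction is at most $(1-\kappa)\varepsilon$ by Theorem 1, so Markov's inequality gives level $1-\varepsilon$. For ergodic laws, Theorem 2 shows that the radius approaches the quantile interval of level $1-(1-\kappa)\varepsilon$.

## IV. Stochastic MPC using Learned Reachable Sets

### A. Stochastic MPC Formulation

For $k<N$, let $\mathcal R_{j,k}$ be any deterministic $k$-step PRS of level $1-\varepsilon_j$, for instance that of [1]. For $k\ge N$, let $\mathcal R_{j,k}=\mathcal E_j(r_j(k))$. Each set is fixed before it enters the prediction horizon and is never revised.

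**Assumption 3 (Terminal set).** The closed convex set $\mathcal Z_f$ satisfies $A_K\mathcal Z_f\subseteq\mathcal Z_f$ and $F\mathcal Z_f\subseteq\mathcal Y_j\ominus F\mathcal E_j(\bar r_j)$ for all $j$.

Let $P=A_K^\top PA_K+Q+K^\top RK$. At time $k$ we solve
$$\begin{aligned}\min_{v_0,\dots,v_{N-1}}\quad&\sum_{i=0}^{N-1}l\big((z_i,v_i)+FA_K^ie(k)\big)+\|z_N+A_K^Ne(k)\|_P^2\\ \text{s.t.}\quad&z_0=z(k),\qquad z_{i+1}=Az_i+Bv_i,\qquad z_N\in\mathcal Z_f,\\&(z_i,v_i)\in\mathcal Y_j\ominus F\mathcal R_{j,k+i}\quad\text{for all }j\text{ and }i<N,\end{aligned}\tag{10}$$
and apply (4) with $v(k)=v_0^*$. For polyhedral $\mathcal Y_j$ and $\mathcal Z_f$, this is a quadratic program of the same size as in [1].

### B. Recursive Feasibility and Chance Constraint Satisfaction

**Theorem 3 (Closed-loop guarantees).** *Let Assumptions 1–3 hold and let (10) be feasible at $k=0$. Then (10) is feasible at all times, and (2) holds for every law in $\mathcal P$. If $w$ is also i.i.d. with zero mean and variance $\Sigma^w$, then*
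$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,l(y(k))\le\operatorname{tr}(P\Sigma^w).$$

*Proof.* We use the candidate $(v_1^*,\dots,v_{N-1}^*,Kz_N^*)$ of [1]. Its first $N-1$ stages face unchanged constraints. Its last stage and terminal state are feasible by Assumption 3, because $r_j(k+N)\le\bar r_j$.

Since $y(k)=(z(k),v(k))+Fe(k)$, feasibility gives $y(k)\in\mathcal Y_j$ whenever $e(k)\in\mathcal R_{j,k}$. Theorem 1 now yields (2).

Let $J(k)$ be the optimal value of (10). By the equation for $P$, the cost of the candidate is
$$J(k)-l(y(k))+g(k)^\top w(k)+\|w(k)\|_P^2,$$
where $g(k)$ is known at time $k$ and $\|g(k)\|^2\le4\|P\|J(k)$. In the i.i.d. zero-mean case, induction gives $\mathbb EJ(k)<\infty$ and
$$\mathbb EJ(k+1)\le\mathbb EJ(k)-\mathbb E\,l(y(k))+\operatorname{tr}(P\Sigma^w).$$
Summing and using $J\ge0$ completes the proof. ∎

### C. Optimal Asymptotic Average Cost

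Even an exact PRS restricts the policy, since it confines the nominal state to a tightened set. To reach $J^\star$, we apply the same moment-based budget directly to violations of (2).

**Assumption 4.** The pair $(A,B)$ is controllable, $Q\succ0$, and $0\in\operatorname{int}\big(\mathcal Y_j\ominus F\mathcal E_j(\bar r_j)\big)$ for all $j$.

Let $\bar y(k)$ be the nominal solution of (10) at time $0$, continued by $v=Kz$. It decays exponentially. The controller adds finite feedback plans to this trajectory.

**Plans.** Fix $K_0$ with $(A+BK_0)^{n_x}=0$. A *plan* of length $L\ge n_x$, started at time $\tau$, consists of corrections $c_0,\dots,c_{L-1}$. Each $c_a$ depends on disturbances before time $\tau+a$, and the last $n_x$ corrections are zero. The plan generates the deviation $d_a(\tau)=(\zeta_a,\nu_a)$ through
$$\zeta_0=0,\qquad\nu_a=K_0\zeta_a+c_a,\qquad\zeta_{a+1}=A\zeta_a+B\nu_a .$$
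In particular, $\zeta_L=0$.

A plan is *simple*, with memory $M$, if each $c_a$ is a fixed step function of $(w(\tau-M),\dots,w(\tau+a-1))$. By a step function we mean a finite combination, with rational coefficients, of indicators of rational boxes. Simple plans are bounded and form a countable set. Enumerate them, starting with a zero plan.

Among the first $h$ simple plans, keep those with $M\le h$ and $\sup\|d_a\|\le h$. Repeat each one $\lfloor h/L\rfloor$ times and pad with zeros. This gives a library $\mathcal L_h$ of at most $h$ plans of length $h$, including the zero plan $0$.

**Statistics.** Let
$$e_h(k)=\sum_{i<h}A_K^iw(k-1-i),\qquad y_a^d(\tau)=Fe_h(\tau+a)+d_a(\tau).$$
For $d\in\mathcal L_h$ and $j\ge1$, define
$$\begin{aligned}V_0^d(\tau)&=\frac1h\sum_{a<h}\big[l(y_a^d(\tau))-l(y_a^0(\tau))\big],\\ V_j^d(\tau)&=\frac1h\sum_{a<h}\mathbf 1\{y_a^d(\tau)\notin\mathcal Y_j\ominus h^{-1}\mathbb B\},\\ G_j(\tau)&=\varepsilon_j-m_j(h)+\frac1h\sum_{a<h}q_j(e_h(\tau+a)).\end{aligned}$$
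These are fixed functions of $w(\tau-h),\dots,w(\tau+h-1)$, and $\mathbb EG_j=\varepsilon_j$. For large $h$, Assumptions 2 and 4 give $\mathbf 1\{Fe\notin\mathcal Y_j\ominus h^{-1}\mathbb B\}\le q_j(e)$ for all $e$. Hence
$$V_j^0(\tau)\le G_j(\tau)-\alpha\quad\text{for every disturbance sequence}.\tag{11}$$

**Choice of a plan.** For a block $\{t,\dots,t+h-1\}$, proceed as follows, using fresh randomness.

1. Draw $I$ uniformly from $\{h,\dots,h+h^7-1\}$, and then $H$ uniformly from $\{0,\dots,2^I-1\}$. Write $\langle f\rangle$ for the average of $f(\tau)$ over $t-H-2^I\le\tau<t-H$.
2. Let $\lambda$ be the minimum-norm solution of the following linear program over probability vectors:
$$\min_\lambda\ \sum_d\lambda_d\langle V_0^d\rangle\quad\text{s.t.}\quad\sum_d\lambda_d\langle V_j^d\rangle\le\langle G_j\rangle,\quad j=1,\dots,n_c.\tag{12}$$
3. If $H<h$, use the zero plan. Otherwise, use the zero plan with probability $h^{-1/2}$, and a plan drawn from $\lambda$ with the remaining probability.

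By (11), problem (12) is always feasible and its value is at most zero. It needs to be solved only if $H\ge h$, and then it involves only past disturbances.

**Schedule.** Let $S_h=2^{h+h^7}$. For each $h\ge h_0$, independently draw $T_h$ uniformly from $\{2S_h,\dots,3S_h-1\}$ and $\Theta_h$ uniformly from $\{0,\dots,h-1\}$. The blocks of stage $h$ are the sets
$$\{t,\dots,t+h-1\}\subseteq[T_h,T_{h+1}),\qquad t\equiv\Theta_h\pmod h .$$
Inside a block, apply (4) with $(z,v)(t+a)=\bar y(t+a)+d_a(t)$. At all other times use $(z,v)=\bar y$. Since $t\ge2S_h$, no disturbance before time $0$ is needed.

**Theorem 4 (Optimal average cost).** *Let Assumptions 1–4 hold and let (10) be feasible at $k=0$. There is $h_0$, depending only on the known data, such that this controller has the following properties.*

*(i) For every law in $\mathcal P$, the constraints (2) hold at every time step.*

*(ii) For every ergodic law in $\mathcal P$, with $J^\star$ given by (3),*
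$$\limsup_{k\to\infty}\mathbb E\,l(y(k))\le J^\star\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,l(y(k))=J^\star .$$

*Proof.* See Appendix. ∎

*Remark 3.* By (5) and Assumption 4, the policy $u=Kx$ is feasible in (3). Thus $J^\star<\infty$, and $J^\star\le\operatorname{tr}(P\Sigma^w)$ in the i.i.d. zero-mean case. Theorem 4 determines which cost is achievable, but its stages are far too long for implementation. The scheme intended for use is (6)–(8) with (10).

## V. Examples

### A. Double Integrator

The first example in [1] has
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1/2\\1\end{bmatrix},\quad K=\begin{bmatrix}-0.2&-0.6\end{bmatrix},\quad\Sigma^w=BB^\top,$$
and the constraint $\Pr(|[x]_2|>3)\le0.2$. Suppose the disturbance is known only to be stationary, zero-mean and uncorrelated, with this variance.

The variance of $[e(k)]_2$ increases to $10/7$. The Chebyshev radius is $\sqrt{50/7}\approx2.67$, which limits the nominal velocity to $0.33$. Assumption 2 holds with $s=|[e]_2|$, $\bar r=2.7$, $q=(s/2.68)^2$ and $\alpha=10^{-3}$.

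If the disturbance happens to be Gaussian, Theorem 2 gives a limiting radius of about $1.53$, so the velocity limit tends to $1.47$. This is the value obtained in [1] by assuming a Gaussian law. Here the chance constraint also holds at every time for all other laws in $\mathcal P$.

### B. Limits of Learning

Let $e(k)=w(k-1)$ be scalar, $s=|e|$ and $\varepsilon\le0.1$. A *rule* computes $r(k)$ from $w(0),\dots,w(k-2)$ and an independent seed. It is *valid* for a law if $\Pr(|e(k)|>r(k))\le\varepsilon$ for all $k\ge2$. A law is *white* if it is zero-mean and uncorrelated with unit variance.

**Proposition 1.**

*(a) Empirical quantiles are not valid. If $r(k)\le\max_{i\le k-2}|w(i)|$, then for each $k\ge2$ the supremum of $\Pr(|e(k)|>r(k))$ over stationary ergodic white laws is one.*

*(b) Stationarity cannot be dropped. If a rule is valid for all white laws and $r(k)\to r$ in probability under some i.i.d. white law, for a constant $r$, then $r\ge\varepsilon^{-1/2}$.*

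*(c) A variance bound does not suffice for exactness. Let $r(k)\le\bar r$ be valid for all stationary, zero-mean, uncorrelated laws of variance at most one. Under any such law of variance below one, $\sup_{k\ge2}\Pr(|e(k)|>r(k))<\varepsilon$.*

*(d) There is no uniform rate. There is $\eta>0$ such that, for every rule and every $k\ge2$, some stationary ergodic white law has $r^-=r^+$ and $\Pr(|r(k)-r^-|>\eta)\ge1/4$.*

*Proof.* (a) Let $|w|$ cycle, with uniform random phase, through $M$ increasing positive values of mean square one. Give it i.i.d. fair signs. With probability at least $1-k/M$, the value $|w(k-1)|$ exceeds all earlier ones. Let $M\to\infty$.

(b) Otherwise, choose $c$ with $\max\{r,1\}<c<\varepsilon^{-1/2}$. Replace $w(k-1)$ by an independent variable equal to $\pm c$ with probability $1/(2c^2)$ each, and zero otherwise. The new law is white. Its miss probability is at least $c^{-2}\Pr(r(k)<c)$, which exceeds $\varepsilon$ for large $k$.

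(c) With a small probability $\theta>0$, replace the whole sequence by i.i.d. symmetric values $\pm2\bar r$. The mixture is still in the class. The miss probability under the original law is therefore at most $(\varepsilon-\theta)/(1-\theta)<\varepsilon$.

(d) For i.i.d. fair signs, $r^\pm=1$. Now let a stationary symmetric two-state Markov chain select between fair signs and standard normal variables. This law is ergodic and white. Since $\varepsilon\le0.1$, it has a unique quantile $r'>1$, which does not depend on the switching probability.

Put $\eta=(r'-1)/3$, and make switching so rare that only signs are observed before time $k$ with probability at least $1/3$. If $\Pr(|r(k)-1|\le\eta)\ge3/4$ under the first law, then $\Pr(|r(k)-r'|>\eta)\ge1/4$ under the second. Otherwise the first law proves the claim. ∎

## VI. Conclusion

For stationary disturbances with known first and second moments, indirect-feedback MPC can start from a strictly feasible moment-based design and learn its tightening while meeting the chance constraints at every time step. Under ergodicity, the tightening becomes exact. With Assumption 4 in addition, not knowing the distribution causes no loss in average cost relative to the benchmark (3). Attaining this cost efficiently remains open.

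## Appendix

### Proof of Theorem 2

The law of $r(k+N)$ is the uniform mixture of the laws of $\rho_0,\dots,\rho_k$. It therefore suffices to prove the claim for $\rho_a$ in the run started at time $0$, where $\hat e_a=e(a)$. We use the argument of Loynes [18].

The expectations of $|q(e(a))-q(e_\infty(a))|$ and $|s(e(a))-s(e_\infty(a))|$ decay exponentially. Hence both differences tend to zero almost surely, and $m(a)\to m_\infty:=\mathbb E\,q(e_\infty(0))$. Assumption 2 then gives $r^+\le\bar r-\alpha$.

For $r\in(0,\bar r)$, put $X_a=b_a-N-(\bar r-r)\sqrt{a+1}/\gamma$. Then
$$\rho_a=\operatorname{clip}_{[0,\bar r]}\big(r-\gamma X_a/\sqrt{a+1}\big),\tag{13}$$
and almost surely
$$X_a-X_{a-1}=q(e_\infty(a))-m_\infty+\varepsilon-\chi_a+o(1).$$

*Lower bound.* There is nothing to prove if $r^-=0$. Otherwise let $0<r<r^-$, and choose $\beta>0$ with $\Pr(s(e_\infty(0))>r+\beta)>\varepsilon+\beta$. The sequence
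$$\xi_a=q(e_\infty(a))-m_\infty+\varepsilon+\beta-\mathbf 1\{s(e_\infty(a))>r+\beta\}$$
is stationary, ergodic and integrable, with negative mean. If $X_{a-N}>0$, then $\rho_{a-N}<r$. So there is an almost surely finite $a_1$ such that
$$X_a-X_{a-1}\le\xi_a+\mathbf 1\{X_{a-N}\le0\}\qquad\text{for all }a\ge a_1.\tag{14}$$

For $a\ge a_1$, let $i$ be the last index in $[a_1-1,a]$ with $X_i\le0$, or $i=a_1-1$ if there is none. Sum (14) from $i+1$ to $a$. At most $N$ of the indicators are nonzero, so
$$X_a\le|X_{a_1-1}|+N+\sup_{n\ge0}\sum_{\tau=a-n+1}^{a}\xi_\tau .$$
The supremum is almost surely finite by the ergodic theorem, and its law does not depend on $a$. Thus $\max\{X_a,0\}$ is bounded in probability. By (13), $\Pr(\rho_a<r-\eta)\to0$ for all $\eta>0$.

*Upper bound.* Let $r^+<r<\bar r$, and choose $\beta>0$ with $\Pr(s(e_\infty(0))>r-\beta)<\varepsilon-\beta$. If $X_{a-N}<0$, then $\rho_{a-N}>r$. Hence $-X$ satisfies (14) with
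$$\xi_a=m_\infty-q(e_\infty(a))-\varepsilon+\beta+\mathbf 1\{s(e_\infty(a))>r-\beta\},$$
which again has negative mean. The same argument gives $\Pr(\rho_a>r+\eta)\to0$. ∎

### Two Lemmas for Theorem 4

A *statistic* is a sequence $f(\tau)$ obtained by applying a fixed Borel function to $w(\tau+\cdot)$. The first lemma is a stationary version of the random-scale argument in [16], [17].

**Lemma 1 (Random window).** *Let $f^d$ be finitely many square-integrable statistics. Let $\langle\cdot\rangle$ be the window average of step 1, and let the probability vector $\lambda$ be a Borel function of window averages of statistics. For every stationary law,*
$$\mathbb E\sum_d\lambda_df^d(t)\le\mathbb E\sum_d\lambda_d\langle f^d\rangle+2\Big(h^{-7}\sum_d\mathbb E f^d(0)^2\Big)^{1/2}.$$

*Proof.* Let $f_{i,-}^d$ and $f_{i,+}^d$ be the averages of $f^d$ over $[-2^i,0)$ and $[0,2^i)$. They have the same law, and their mean has the law of $f_{i+1,+}^d$. The parallelogram identity gives
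$$\mathbb E(f_{i,+}^d-f_{i,-}^d)^2=4\big[\mathbb E(f_{i,+}^d)^2-\mathbb E(f_{i+1,+}^d)^2\big].$$
These terms sum over $i\ge0$ to at most $4\,\mathbb Ef^d(0)^2$.

Condition on $I=i$ and $H$, and shift time so that the window is $[-2^i,0)$. By stationarity, the expectations are unchanged. After the shift, $\lambda$ does not depend on $H$, and $f^d(t)$ becomes $f^d(H)$, whose average over $H$ is $f_{i,+}^d$.

The difference of the two expectations in the lemma is thus at most $\mathbb E\max_d|f_{I,+}^d-f_{I,-}^d|$. Since $I$ is uniform on $h^7$ values, the Cauchy–Schwarz inequality gives the bound. ∎

**Lemma 2 (Simple plans suffice).** *Let Assumptions 1, 2 and 4 hold. Fix a law in $\mathcal P$ and $\eta>0$. There is a random plan $d$, independent of $w$ and drawn from finitely many simple plans of a common length $L$, such that $y_a=Fe_\infty(a)+d_a(0)$ satisfies*
$$\frac1L\sum_{a<L}\mathbb E\,l(y_a)\le J^\star+\eta,\qquad\frac1L\sum_{a<L}\Pr(y_a\notin\operatorname{int}\mathcal Y_j)<\varepsilon_j\quad\forall j.$$

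*Proof.* Fix a small $\theta\in(0,1)$. Take a feasible policy in (3), with trajectory $y^o=(x^o,u^o)$, such that
$$\sum_{k<T}\mathbb E\,l(y^o(k))\le(J^\star+\theta)T$$
for arbitrarily large $T$. Since $Q,R\succ0$, all $y^o(k)$ are square integrable. For each such $T$, there is also $T'\in[T-\sqrt T,T)$ with $\mathbb E\|x^o(T')\|^2=O(\sqrt T)$.

Put $(\zeta_a^o,\nu_a^o)=y^o(a)-Fe_\infty(a)$, so that $\zeta_{a+1}^o=A\zeta_a^o+B\nu_a^o$. Define a plan of length $L=T'+n_x$ by $c_a=\nu_a^o-K_0\zeta_a^o$ for $a<T'$. Then
$$\zeta_a=\zeta_a^o-(A+BK_0)^a\zeta_0^o\qquad\text{for }a\le T'.$$
Hence $y_a=y^o(a)$ for $n_x\le a<T'$. The first $n_x$ stages have expected cost $O(1)$, and the last $n_x$ have expected cost $O(\sqrt T)$. For large $T$, the average cost is therefore below $J^\star+2\theta$, and the average violation probabilities are below $\varepsilon_j+\theta\alpha$.

Fix such a $T$. Each $c_a$ is a square-integrable function of the seed and of the disturbances before time $a$. It is thus an $L^2$ limit of step functions of the seed and finitely many of these disturbances. Such an approximation is a finite mixture of simple plans. Along the approximations, $y_a$ converges in $L^2$, so the cost converges. Since $\operatorname{int}\mathcal Y_j$ is open, the limit superior of each violation probability is at most its original value. All strict inequalities therefore hold for some approximation.

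Finally, replace this plan by the zero plan with probability $\theta$. The zero plan has finite cost and violation probability at most $\mathbb E\,q_j(e_\infty(0))\le\varepsilon_j-\alpha$. The mixture has average violation probability at most
$$(1-\theta)(\varepsilon_j+\theta\alpha)+\theta(\varepsilon_j-\alpha)=\varepsilon_j-\theta^2\alpha$$
and cost at most $J^\star+O(\theta)$. ∎

### Proof of Theorem 4

Below, $C$ and $\varrho\in(0,1)$ denote constants that depend only on the known data.

*Step 1: One block.* Let $d$ be the plan applied in a block of stage $h$ starting at $t$. Let $\mu_h\le0$ be the expected value of (12).

For every plan $d'\in\mathcal L_h$, we have $0\le V_j^{d'}\le1$ for $j\ge1$, and $\mathbb E(V_0^{d'})^2\le Ch^4$. The latter holds because $\|d'_a\|\le h$ and the terms quadratic in $e_h$ cancel. The error term in Lemma 1 is thus at most $C/h$. The event $H<h$ is independent of $w$ and has probability at most $h2^{-h}$, so it changes the expectations by at most $Ch^42^{-h}$.

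The constraints of (12), the identity $\mathbb E\langle G_j\rangle=\varepsilon_j$ and (11) now give
$$\mathbb EV_j^d(t)\le\varepsilon_j-\frac\alpha{\sqrt h}+\frac Ch,\qquad\mathbb EV_0^d(t)\le(1-h^{-1/2})\mu_h+\frac Ch .\tag{15}$$

At time $k=t+a$ in the block,
$$y(k)-y_a^d(t)=\bar y(k)+FA_K^he(k-h),$$
which has $L^2$ norm at most $C\varrho^h$. By the Markov and Cauchy–Schwarz inequalities,
$$\begin{aligned}\Pr(y(k)\notin\operatorname{int}\mathcal Y_j)&\le\Pr(y_a^d(t)\notin\mathcal Y_j\ominus h^{-1}\mathbb B)+C/h,\\ \mathbb E\,l(y(k))&\le\mathbb E\,l(y_a^d(t))+C/h .\end{aligned}\tag{16}$$

*Step 2: Every time step.* Condition on all stage times. Suppose that $k$ lies in stage $h$, at distance greater than $h$ from both of its ends. Then $k$ lies in a block for every value of $\Theta_h$, and its position $a$ in that block is uniform. By stationarity, the law of $y_a^d(t)$ does not depend on $t$. Averaging (16) over $a$ and using (15), we obtain for sufficiently large $h_0$ the conditional bounds
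$$\begin{aligned}\Pr(y(k)\notin\operatorname{int}\mathcal Y_j)&\le\varepsilon_j-\frac{\alpha}{2\sqrt h},\\ \mathbb E\,l(y(k))&\le\mathbb E\,l(Fe_h(0))+(1-h^{-1/2})\mu_h+\frac Ch .\end{aligned}\tag{17}$$

Take $h_0\ge N$. For $k<S_{h_0}$, we have $y(k)=\bar y(k)+Fe(k)$. Then (2) follows from initial feasibility, Assumption 3 and (5).

Now let $S_h\le k<S_{h+1}$ with $h\ge h_0$. Since $S_{i+1}\ge4S_i$, the only stage time that can lie within distance $h$ of $k$ is $T_h$. This happens with probability at most $(2h+1)/S_h$. Otherwise, either $k<T_{h_0}$ and (5) applies, or (17) applies for stage $h-1$ or $h$. Hence
$$\Pr(y(k)\notin\mathcal Y_j)\le\varepsilon_j-\frac\alpha{2\sqrt h}+\frac{2h+1}{S_h}\le\varepsilon_j$$
for sufficiently large $h_0$. This proves (i). For $k\ge S_{h_0+1}$, the same bound holds with $\operatorname{int}\mathcal Y_j$, so the controller is feasible in (3).

The exceptional event is independent of $w$, and $l(y(k))\le C(h^2+\|e(k)\|^2)$. It therefore contributes at most $Ch^3/S_h$ to the expected cost. From (17),
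$$\limsup_{k\to\infty}\mathbb E\,l(y(k))\le\mathbb E\,l(Fe_\infty(0))+\limsup_{h\to\infty}\mu_h .\tag{18}$$

*Step 3: Optimality.* Let the law be ergodic and fix $\eta>0$. Let $\lambda^*$ be the distribution of the plan in Lemma 2, with length $L$. The sets $\mathcal Y_j\ominus2\delta\mathbb B$ increase to $\operatorname{int}\mathcal Y_j$ as $\delta\downarrow0$. So for some $\delta>0$, the statistics
$$U_j(\tau)=\sum_d\frac{\lambda_d^*}L\sum_{a<L}\mathbf 1\{Fe_\infty(\tau+a)+d_a(\tau)\notin\mathcal Y_j\ominus2\delta\mathbb B\}$$
satisfy $\mathbb EU_j<\varepsilon_j$ for all $j\ge1$. Define $U_0$ in the same way, with the indicator replaced by
$$l(Fe_\infty(\tau+a)+d_a(\tau))-l(Fe_\infty(\tau+a)).$$
Then $\mathbb E\,l(Fe_\infty(0))+\mathbb EU_0\le J^\star+\eta$. None of these statistics depends on $h$.

For large $h\ge1/\delta$, the repetitions of these plans belong to $\mathcal L_h$, so $\lambda^*$ is a candidate in (12). Since $e_h\to e_\infty$ in $L^2$ and fewer than $L$ stages are padded,
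$$\sum_d\lambda_d^*V_j^d(\tau)\le\frac Lh\sum_{i<\lfloor h/L\rfloor}U_j(\tau+iL)+o_{L^1}(1),\qquad j=0,\dots,n_c .$$
Here $o_{L^1}(1)$ tends to zero in $L^1$ as $h\to\infty$, uniformly in $\tau$.

The window is independent of $w$ and has length at least $2^h$. By the $L^1$ ergodic theorem, $\langle U_j(\cdot+iL)\rangle\to\mathbb EU_j$ in $L^1$, and stationarity makes this uniform in $i$. The same argument applies to $q_j(e_\infty(\cdot+a))$. Therefore
$$\sum_d\lambda_d^*\langle V_j^d\rangle\le\mathbb EU_j+o_{L^1}(1)\quad(j\ge0),\qquad\langle G_j\rangle=\varepsilon_j+o_{L^1}(1)\quad(j\ge1).$$

It follows that $\lambda^*$ is feasible in (12) with probability tending to one. On that event, the value of (12) is at most $\mathbb EU_0+o_{L^1}(1)$. On its complement, the value is at most zero. Thus $\limsup_h\mu_h\le\mathbb EU_0$.

By (18), and since $\eta$ was arbitrary, $\limsup_k\mathbb E\,l(y(k))\le J^\star$. The controller is feasible in (3), so the limit inferior of its average cost is at least $J^\star$. This proves (ii). ∎
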